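\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Analyticity and complete monotonicity of the ruin probability
of a fractional Brownian surplus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the ruin probability of the surplus $u+\sigma\theta t-\sigma W_t^H$ as a function of the volatility $\sigma$. Here $u,\sigma,\theta>0$ and $W^H$ is a fractional Brownian motion. Nakamura and Shimizu proved that this function is differentiable when $H>1/2$ and the horizon is finite. We show that it is real analytic for every $H\in(0,1)$ and every finite or infinite horizon, and we express all its derivatives through expectations of ordinary Stieltjes integrals. For $H\ge1/2$ it extends holomorphically to the sector $|\arg\sigma|<(1+2H)\pi/4$, and its Taylor series at $\sigma_0>0$ has radius of convergence exactly $\sigma_0$. It is completely monotone in $1/\sigma$ if and only if the horizon is infinite and $H\ge1/2$. In particular, for $H\geq 1/2$, the law of the all-time supremum of a fractional Brownian motion with negative linear drift is a mixture of exponential laws.
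\end{abstract}

\section{Introduction}

Ruin theory asks how likely it is that the surplus of an insurer becomes negative. In the Cram\'er--Lundberg model and its L\'evy extensions the increments are independent, and renewal equations and the Wiener--Hopf factorization describe the ruin probability in detail; see Asmussen and Albrecher \cite{AA}. For instance, jumps with a completely monotone density lead to a maximal loss whose law is a mixture of exponential laws; see Rogers \cite{Rogers}.

These tools are lost when the claims have a long memory. Michna \cite{Michna} showed that normalized surpluses of this kind converge to a drifted fractional Brownian motion with Hurst index $H>\frac12$. We use the parametrization of Nakamura and Shimizu \cite{NS},
\begin{align}\label{model}
X_t=u+\sigma\theta t-\sigma W_t^H,\qquad u,\sigma,\theta>0,
\end{align}
in which $\theta$ and $H$ are known and $\sigma$ is to be estimated. We allow any $H\in(0,1)$. For $T\in(0,\infty]$ put
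\[
Y_t:=W_t^H-\theta t,\qquad M_T:=\sup_{0\le t<T}Y_t,\qquad \psi_T(x):=\PP(M_T>x).
\]
The ruin probability is then
\[
\Psi_\sigma(u,T):=\PP\Big(\inf_{0\le t<T}X_t<0\Big)=\psi_T(u/\sigma).
\]
The law of $M_\infty$ is also the stationary law of the fractional Brownian storage of Norros \cite{Norros}. No closed form of $\psi_T$ is known for $H\neq\frac12$.

Much of the earlier work is asymptotic. H\"usler and Piterbarg \cite{HP} found the behaviour of $\psi_\infty(x)$ as $x\to\infty$. For the supremum without drift, the sharp behaviour at small levels was obtained recently by M\"onch \cite{Monch} for $H<\frac12$ and by Hashorva and Novikov \cite{HN} for all $H$. The results closest to ours concern a fixed level and rely on Malliavin calculus. Lanjri Zadi and Nualart \cite{LN} proved that the supremum without drift over a bounded interval has a $C^\infty$ density on $(0,\infty)$. Following this work and Gobet and Kohatsu-Higa \cite{GK}, Nakamura and Shimizu \cite[Theorem 2]{NS} proved that $\Psi_\sigma(u,T)$ is differentiable in $\sigma$ for $H>\frac12$ and $T<\infty$. Their formula for the derivative contains a Skorokhod integral of a process built from two fractional derivatives.

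We strengthen the theorem of \cite{NS} in three steps.
\begin{itemize}
\item For all $H\in(0,1)$ and $T\in(0,\infty]$, the ruin probability is real analytic in $\sigma>0$. Each derivative is the mean of an explicit random variable with finite moments, which involves only Stieltjes integrals (Theorem \ref{thm:formula}).
\item For $H\ge\frac12$ and $T\in(0,\infty]$, it is holomorphic in the sector $|\arg\sigma|<(1+2H)\pi/4$, which contains the right half-plane. Its Taylor series at $\sigma_0>0$ has radius of convergence exactly $\sigma_0$ (Theorem \ref{thm:sector}).
\item For $H\ge\frac12$ and $T=\infty$, and in no other case, it is completely monotone in $1/\sigma$. Then $\Psi_\sigma(u,\infty)=\E[e^{-uV/\sigma}]$ for a positive random variable $V$, and $M_\infty$ is infinitely divisible (Theorem \ref{thm:cm}).
\end{itemize}
To our knowledge, neither analyticity nor complete monotonicity was known for any $H\ne\frac12$. We do not claim that the sector is the largest possible. For $H<\frac12$ we obtain only a sector of unspecified opening.

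Our starting point combines two known ideas. One is the decomposition of Bene\v s \cite{Benes} according to the last time at which a queue is empty; see Norros \textit{et al.} \cite{NRSV} for fluid queues. The other is the prediction formula for fractional Brownian motion, due to Gripenberg and Norros \cite{GN} and Nuzman and Poor \cite{NP}. The main new observation concerns $H>\frac12$. At a time when $Y$ attains the minimum of its whole past, its predicted future decrease is a Bernstein function of the variance of the prediction error. Complete monotonicity follows from this path by path. For a finite horizon only a bounded part of the past is constrained, but the rest is small enough for a deformation of the time contour to succeed.

Section 2 fixes the notation and reviews the tools we need. Section 3 describes the consequences for the estimation of the ruin probability. The three theorems are stated and proved in Section 4.

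\section{Preliminaries}

\subsection{Notation}
\begin{itemize}
\item We write $W=W^H$ and $\gamma:=H-\frac12$. We set $y_+^\gamma=0$ for $y\le0$.
\item $A\lesssim B$ means $A\le CB$ for a deterministic constant $C$, which may depend on the parameters and sets that have been fixed.
\item $\varphi_v(z):=(2\pi v)^{-1/2}e^{-z^2/(2v)}$ for $v>0$ and $z\in\C$. The standard normal tail function, extended to an entire function, is $\overline\Phi$.
\item $\Sigma_\omega:=\{z\ne0:|\arg z|<\omega\}$. For $\omega<\pi/2$, its closure $\overline\Sigma_\omega$ is a convex cone. Complex powers are principal ones.
\item A random variable $U$ has a \textit{Gaussian tail} if $\E[e^{cU^2}]<\infty$ for some $c>0$.
\item A smooth function $f$ on $(0,\infty)$ is \textit{completely monotone} if $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. A \textit{Bernstein function} is a nonnegative function with a completely monotone derivative.
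\end{itemize}

\subsection{Standard facts}
\begin{itemize}
\item[(F1)] If the supremum of the absolute value of a separable centered Gaussian process is a.s.\ finite, then it has a Gaussian tail. This is Fernique's theorem; see \cite{Bogachev}.

\item[(F2)] Let a measurable process $(\chi_s)_{s\in\R}$ and a diffuse random measure $\mu$ on $\R$ be jointly stationary, with $\E\mu([0,1])<\infty$. Define a finite measure by $\Q[g]:=\E\int_0^1g(\chi_s)\mu(ds)$. Then, for measurable $G\ge0$,
\[
\E\int_\R G(s,\chi_s)\,\mu(ds)=\int_\R\Q[G(s,\cdot)]\,ds .
\]
This is Campbell's formula. It holds because, for bounded $g\geq0$, the measure $I\mapsto\E\int_Ig(\chi_s)\mu(ds)$ is locally finite and translation invariant.

\item[(F3)] If $f(z,a)$ is jointly measurable and holomorphic in $z$, and $\int|f(z,a)|\mu(da)$ is locally bounded in $z$, then $\int f(z,a)\mu(da)$ is holomorphic. This follows from Cauchy's formula and Fubini's theorem.

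\item[(F4)] The completely monotone functions are the Laplace transforms, finite on $(0,\infty)$, of positive measures on $[0,\infty)$. They are stable under products, and under pointwise limits and mixtures that are finite. A mixture of Bernstein functions is a Bernstein function if it is finite. If $A$ is a Bernstein function, then $e^{-A}$ is completely monotone. See Schilling \textit{et al.} \cite[Chapters 1 and 3]{SSV}.

\item[(F5)] If $c_1,c_2>0$ and $a_1,a_2\in(0,1)$, then $v\mapsto(c_1v^{-a_1}+c_2v^{-a_2})^{-1}$ is a Bernstein function, since it is the reciprocal of a Stieltjes function \cite[Theorem 7.3]{SSV}.

\item[(F6)] The Laplace transform of a positive measure on $[0,\infty)$ has no holomorphic continuation to a neighbourhood of its abscissa of convergence, when the latter is finite. See Widder \cite[Chapter II, Theorem 5b]{Widder}.
\end{itemize}

\subsection{Prediction of the fractional Brownian motion}
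We take $W$ to be the continuous two-sided process given by the representation of Mandelbrot and Van Ness \cite{MVN},
\begin{align}\label{mvn}
W_t=\kappa\int_\R\big[(t-r)_+^\gamma-(-r)_+^\gamma\big]\,dB_r,\qquad t\in\R.
\end{align}
Here $B$ is a two-sided Brownian motion and $\kappa>0$ is chosen so that $\E W_1^2=1$. We put $Y_t=W_t-\theta t$ for all real $t$. Let $\cF_s$ be the completed $\sigma$-algebra generated by the increments of $B$ on $(-\infty,s]$. For $s\in\R$ and $t,r>0$ define
\begin{align*}
k(t,r)&:=\frac{\sin\pi\gamma}{\pi}\,\frac{t^{1+\gamma}r^{-1-\gamma}}{t+r},&
v_t&:=\frac{\kappa^2}{2H}\,t^{2H}=v_1t^{2H},\\
\widehat W_s(t)&:=\int_0^\infty k(t,r)(W_s-W_{s-r})\,dr,&
m_s(t)&:=\widehat W_s(t)-\theta t .
\end{align*}
Fix $0<\varepsilon<\min(H,1-H)$. The paths of $W$ are locally H\"older continuous of order $H-\varepsilon$ and are $o(|t|^{H+\varepsilon})$ at infinity. By (F1), for each $b>0$ the variable
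\[
\Xi_b:=\sup_{|s|\le b,\ r>0}\frac{|W_s-W_{s-r}|}{r^{H-\varepsilon}+r^{H+\varepsilon}}
\]
has a Gaussian tail. Since $\widehat W_s(t)=\int_0^\infty k(1,r)(W_s-W_{s-tr})\,dr$ and $\int_0^\infty |k(1,r)|r^{H\pm\varepsilon}dr<\infty$, we have
\begin{align}\label{What}
|\widehat W_s(t)|\lesssim\Xi_b\,(t^{H-\varepsilon}+t^{H+\varepsilon}),\qquad |s|\le b,\ t>0.
\end{align}
Dominated convergence also shows that $\widehat W$ is continuous on $\R\times[0,\infty)$, with $\widehat W_s(0)=0$.

The next lemma is the prediction formula of \cite{GN,NP}. We include a short proof of the form used here.

\begin{lemma}\label{lem:pred}
Let $H\in(0,1)$. Given $\cF_s$, the increment $Y_{s+t}-Y_s$ is Gaussian with mean $m_s(t)$ and variance $v_t$. If $H>\frac12$, then $k>0$ and
\begin{align}\label{linear}
\int_0^\infty k(t,r)\,r\,dr=t,\qquad -m_s(t)=\int_0^\infty k(t,r)(Y_{s-r}-Y_s)\,dr .
\end{align}
\end{lemma}

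\begin{proof}
The case $\gamma=0$ is clear, so let $\gamma\ne0$. By \eqref{mvn},
\[
W_{s+t}-W_s=\kappa\int_s^{s+t}(s+t-y)^\gamma dB_y+\kappa\int_{-\infty}^s\big[(s+t-y)^\gamma-(s-y)^\gamma\big]dB_y .
\]
The first term is independent of $\cF_s$ and has variance $v_t$. The integral defining $\widehat W_s(t)$ converges absolutely in $L^2(\PP)$. Hence it equals the second term, provided that
\begin{align}\label{kernel}
\int_0^\infty k(t,r)\big[a^\gamma-(a-r)_+^\gamma\big]dr=(a+t)^\gamma-a^\gamma,\qquad a>0.
\end{align}
The function $F(z)=z^{-1-\gamma}[(a+z)^\gamma-a^\gamma]$ is holomorphic off $(-\infty,0]$ and vanishes at infinity. Its singularities at $0$ and $-a$ are of order less than $\frac12$. Moreover,
\[
-\Im F(-r+i0)=\sin(\pi\gamma)\,r^{-1-\gamma}\big[a^\gamma-(a-r)_+^\gamma\big],\qquad r>0,\ r\ne a.
\]
Cauchy's formula on the slit plane gives $F(t)=-\pi^{-1}\int_0^\infty\Im F(-r+i0)(t+r)^{-1}dr$, which is \eqref{kernel}.

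For $\gamma>0$ we have $\int_0^\infty r^{-\gamma}(t+r)^{-1}dr=\pi t^{-\gamma}/\sin\pi\gamma$. This is the first identity in \eqref{linear}. The second follows from it and $Y_{s-r}-Y_s=W_{s-r}-W_s+\theta r$.
\end{proof}

We also record elementary tail bounds. For $x>0$, self-similarity gives
$\psi_\infty(x)=\PP(\sup_{t\ge0}W_t/(1+\theta t)>x^{1-H})$. Thus, by (F1), there is $c>0$ such that
\begin{align}\label{tails}
0<\psi_T(x)\lesssim e^{-cx^2}\quad(T<\infty),\qquad 0<\psi_\infty(x)\lesssim e^{-cx^{2-2H}} .
\end{align}

\section{Statistical problems}
Assume that the surplus \eqref{model} is observed at deterministic times $0<t_1<\dots<t_n$. This section uses the theorems of Section 4, whose proofs do not depend on it.

\subsection{Estimation of $\sigma$}
The power variation estimator in \cite{NS} is used for $H<\frac34$. To cover all $H$ we take the classical generalized least squares estimator. Let $\mathbf x=(X_{t_i}-u)_i$, $\mathbf t=(t_i)_i$ and $\mathbf R=(\E[W_{t_i}W_{t_j}])_{i,j}$. For $n\geq 2$ put
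\[
S_n:=\min_{a\in\R}\,(\mathbf x-a\mathbf t)^\top\mathbf R^{-1}(\mathbf x-a\mathbf t),\qquad
\widehat\sigma_n:=\Big(\frac{S_n}{n-1}\Big)^{1/2}.
\]
As in any Gaussian linear model, $S_n/\sigma^2$ has the $\chi^2_{n-1}$ law. Therefore $\sqrt n(\widehat\sigma_n-\sigma)$ converges in law to $N(0,\sigma^2/2)$.

\subsection{Inference for $\Psi_\sigma(u,T)$}
We abbreviate $\Psi_\sigma=\Psi_\sigma(u,T)$, and we let $z_\alpha$ solve $\overline\Phi(z_\alpha)=\alpha$.

\begin{corollary}\label{cor:ci}
Let $H\in(0,1)$ and $T\in(0,\infty]$. Then $\partial_\sigma\Psi_\sigma>0$. For $\alpha\in(0,1)$, the interval with endpoints
\begin{align}\label{ci}
\Psi_{\widehat\sigma_n}\pm\frac{z_{\alpha/2}}{\sqrt{2n}}\,\widehat\sigma_n\,\partial_\sigma\Psi_{\widehat\sigma_n}
\end{align}
contains $\Psi_\sigma$ with a probability that tends to $1-\alpha$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The function $F=1-\psi_T$ is nondecreasing and tends to $1$. It is analytic on $(0,\infty)$ by Theorem \ref{thm:formula}, so it is positive there. It is log-concave, because Gaussian measures are log-concave \cite{Bogachev} and $M_T$ is a convex function of the path. If $F'(x)=0$, then $F$ is therefore constant on $[x,\infty)$, which contradicts \eqref{tails}. Thus $\partial_\sigma\Psi_\sigma$ is positive and continuous, and the delta method applies.
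\end{proof}

The derivative in \eqref{ci} is given by \eqref{first} below. For the ultimate ruin probability, complete monotonicity yields more.

\begin{corollary}\label{cor:inf}
Let $H\in[\frac12,1)$ and $T=\infty$.
\begin{itemize}
\item[(1)] We have $\sigma\,\partial_\sigma\Psi_\sigma\le-\Psi_\sigma\log\Psi_\sigma$, with equality for $H=\frac12$.
\item[(2)] For each $n\ge3$ there is a nondecreasing function $g_n:[0,\infty)\to[0,1]$ such that $\E[g_n(S_n)]=\Psi_\sigma$ for all $\sigma>0$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem \ref{thm:cm}, $\psi_\infty(x)=\E[e^{-xV}]$. Hence $\log\psi_\infty$ is convex and vanishes at $0+$, so $x(\log\psi_\infty)'(x)\ge\log\psi_\infty(x)$. This is the inequality in (1). For $H=\frac12$ we have $\psi_\infty(x)=e^{-2\theta x}$, which gives equality.

For (2), let $U_1$ be standard normal and let $U_2$ have the beta law with parameters $(1,\frac{n-3}2)$, with $U_2=1$ if $n=3$. Take $U_1,U_2,V$ independent of each other and of $S_n$. Then $U_2S_n/\sigma^2$ has the $\chi^2_2$ law, so $U_1\sqrt{U_2S_n}/\sigma$ has characteristic function $y\mapsto(1+y^2)^{-1}$. Its absolute value is thus standard exponential, and $g_n(y):=\PP(|U_1|\sqrt{U_2y}>uV)$ has the required property.
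\end{proof}

Inserting the bound (1) in \eqref{ci} gives an asymptotically conservative interval for which no derivative has to be computed. Part (2) is an existence statement, since we have no closed form for the law of $V$.

\section{Analyticity and complete monotonicity of $\Psi_\sigma$}
Define the continuous nondecreasing processes
\[
L_s:=-\min_{0\le r\le s}Y_r\quad(s\ge0),\qquad L_s^\infty:=-\inf_{r\le s}Y_r\quad(s\in\R).
\]
The second is finite because $Y_r\to+\infty$ as $r\to-\infty$. For $x>0$ put
\begin{align}
R_T(x)&:=\overline\Phi\Big(\frac{x+\theta T}{T^H}\Big)+\int_0^T\varphi_{v_{T-s}}\big(x-m_s(T-s)\big)\,dL_s\qquad(T<\infty),\label{RT}\\
R_\infty(x)&:=\int_0^1\int_0^\infty\varphi_{v_t}\big(x-m_s(t)\big)\,dt\,dL_s^\infty .\label{Rinf}
\end{align}
Throughout, $u>0$ and $\theta>0$.

\begin{theorem}\label{thm:formula}
Let $H\in(0,1)$ and $T\in(0,\infty]$. There is $\omega_H>0$, depending only on $H$, such that $\sigma\mapsto\Psi_\sigma(u,T)$ extends holomorphically to $\Sigma_{\omega_H}$. The function $R_T$ is a.s.\ smooth on $(0,\infty)$. For all $n\ge0$ and $\sigma>0$, the variable $\partial_\sigma^n[R_T(u/\sigma)]$ has finite moments of all orders, and
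\begin{align}\label{all}
\partial_\sigma^n\Psi_\sigma(u,T)=\E\big[\partial_\sigma^n[R_T(u/\sigma)]\big].
\end{align}
In particular, for $T<\infty$ and $x=u/\sigma$,
\begin{align}\label{first}
\partial_\sigma\Psi_\sigma(u,T)=\frac{u}{\sigma^2}\bigg\{\varphi_{T^{2H}}(x+\theta T)
+\E\int_0^T\frac{x-m_s(T-s)}{v_{T-s}}\,\varphi_{v_{T-s}}\big(x-m_s(T-s)\big)\,dL_s\bigg\}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm:sector}
Let $H\in[\frac12,1)$ and $T\in(0,\infty]$. Then $\sigma\mapsto\Psi_\sigma(u,T)$ extends holomorphically to $\Sigma_{(1+2H)\pi/4}$, and for every $\sigma>0$,
\begin{align}\label{radius}
\limsup_{n\to\infty}\Big|\frac{\partial_\sigma^n\Psi_\sigma(u,T)}{n!}\Big|^{1/n}=\frac1\sigma .
\end{align}
Moreover, for such $H$, the finite-time ruin probability is jointly real analytic in $(u,\sigma,\theta,T)\in(0,\infty)^4$.
\end{theorem}

\begin{theorem}\label{thm:cm}
Let $H\in(0,1)$ and $T\in(0,\infty]$. The function $\psi_T$ is completely monotone if and only if $T=\infty$ and $H\ge\frac12$. In that case there is a random variable $V$ with values in $(0,\infty)$, whose law depends only on $H$ and $\theta$, such that
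\[
\Psi_\sigma(u,\infty)=\E\big[e^{-uV/\sigma}\big]\qquad\text{for all }u,\sigma>0 .
\]
The law of $M_\infty$ is then a mixture of exponential laws. It has a completely monotone density and is infinitely divisible.
\end{theorem}

Since $\sigma\mapsto u/\sigma$ maps each sector $\Sigma_\omega$ onto itself, we may work with $\psi_T$ in all the proofs.

\subsection{A representation of the ruin probability}
In this subsection $H\in(0,1)$. We set $b=T$ if $T<\infty$, and $b=1$ if $T=\infty$.

\begin{lemma}\label{lem:bound}
Let $K\subset(0,\infty)$ be compact, $c>0$ and $n\ge0$. There is $p<\infty$ such that
\[
(t^n+t^{-n})\exp\Big(-c\,\frac{(x-m_s(t))^2}{t^{2H}}\Big)\lesssim(1+\Xi_b)^p
\qquad(x\in K,\ 0\le s\le b,\ t>0).
\]
\end{lemma}

\begin{proof}
Let $t\le1$. If $|m_s(t)|\le x/2$, the exponential is at most $\exp(-cx^2t^{-2H}/4)$, so the left side is bounded. Otherwise \eqref{What} gives $1\lesssim(1+\Xi_b)t^{H-\varepsilon}$, which bounds $t^{-n}$ by a power of $1+\Xi_b$.

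Let $t>1$. If $|\widehat W_s(t)|\le\theta t/2$, then $x-m_s(t)\ge\theta t/2$, and the left side is again bounded. Otherwise \eqref{What} gives $t^{1-H-\varepsilon}\lesssim\Xi_b$, which bounds $t^n$.
\end{proof}

For real $y$ we have $|\varphi_v^{(n)}(y)|\le C_nv^{-(n+1)/2}e^{-y^2/(4v)}$. By Lemma \ref{lem:bound}, there is $p=p(n)$ such that
\[
|\varphi_{v_t}^{(n)}(x-m_s(t))|\lesssim\frac{(1+\Xi_b)^p}{1+t^2}\qquad(x\in K,\ 0\le s\le b,\ t>0).
\]
Also $L_1^\infty-L_0^\infty\le L_1$, because $L_1^\infty=\max(L_0^\infty,L_1)$ and $L_0^\infty\geq0$. It follows that $R_T$ is a.s.\ smooth and
\begin{align}\label{dom}
\sup_{x\in K}|R_T^{(n)}(x)|\lesssim1+L_b\,(1+\Xi_b)^p .
\end{align}
The right side has finite moments of all orders.

\begin{proposition}\label{prop:benes}
For all $T\in(0,\infty]$ and $x>0$ we have $\psi_T(x)=\E[R_T(x)]$.
\end{proposition}

\begin{proof}
By \eqref{dom}, $\E[R_T(x)]$ is continuous in $x$. As $\psi_T$ is right-continuous, it is enough to prove the identity for almost every $x$. Let $f\ge0$ be continuous with compact support in $(0,\infty)$, and let $F(y)=\int_{-\infty}^yf(x)dx$. Then $\E[F(U)]=\int f(x)\PP(U>x)dx$ for any real random variable $U$.

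Let $T<\infty$. The processes $(Y_T-Y_{T-t})_{t\geq0}$ and $(Y_t)_{t\geq0}$ have the same law, so $M_T$ has the law of $Y_T+L_T$. We have $L_0=0$, and $L_s=-Y_s$ on the support of $dL$. Hence
\begin{align}\label{pathwise}
F(Y_T+L_T)-F(Y_T)=\int_0^Tf(Y_T+L_s)\,dL_s=\int_0^Tf(Y_T-Y_s)\,dL_s .
\end{align}
By Lemma \ref{lem:pred}, a version of $\E[f(Y_T-Y_s)\,|\,\cF_s]$ is
\[
f_s:=\int_\R f\big(m_s(T-s)+y\sqrt{v_{T-s}}\big)\varphi_1(y)\,dy,
\]
which is bounded and continuous in $s\in[0,T]$. For a partition $(s_i)$ of $[0,T]$, the increment $L_{s_i}-L_{s_{i-1}}$ is $\cF_{s_i}$-measurable. Therefore
\[
\E\sum_if(Y_T-Y_{s_i})(L_{s_i}-L_{s_{i-1}})=\E\sum_if_{s_i}(L_{s_i}-L_{s_{i-1}}).
\]
Both sums are bounded by $\|f\|_\infty L_T$. Letting the mesh tend to zero and using Fubini's theorem, we obtain
\[
\E\int_0^Tf(Y_T-Y_s)\,dL_s=\int f(x)\,\E\int_0^T\varphi_{v_{T-s}}\big(x-m_s(T-s)\big)\,dL_s\,dx .
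\]
Together with \eqref{pathwise}, this proves the claim for $T<\infty$.

Let $T=\infty$. Time reversal shows that $M_\infty$ has the law of $L_0^\infty$. Since $L_s^\infty\to-\infty$ as $s\to-\infty$, we have $F(L_0^\infty)=\int_{-\infty}^0f(Y_0-Y_s)\,dL_s^\infty$. The increments of $L^\infty$ before time $s$ depend only on the increments of $W$ before $s$, so they are $\cF_s$-measurable. We apply the preceding argument on $[-j,0]$ and let $j\to\infty$. For almost every $x>0$ this gives
\[
\psi_\infty(x)=\E\int_{-\infty}^0\varphi_{v_{-s}}\big(x-m_s(-s)\big)\,dL_s^\infty .
\]
The process $s\mapsto m_s(\cdot)$ and the measure $dL^\infty_s$ are jointly stationary. By (F2), the right side equals $\E[R_\infty(x)]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
The moment bounds, \eqref{all} and \eqref{first} follow from \eqref{dom} and Proposition \ref{prop:benes}. It remains to prove holomorphy. Replace $x$ in \eqref{RT} and \eqref{Rinf} by $z=x+iy$, where $x$ lies in a compact set $K\subset(0,\infty)$ and $|y|\le\eta x$. By (F3), it suffices to find $\eta=\eta(H)>0$ for which the expected integrals of
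\begin{align}\label{modulus}
|\varphi_{v_t}(z-m_s(t))|=e^{y^2/(2v_t)}\varphi_{v_t}(x-m_s(t))
\end{align}
are bounded uniformly in such $z$. Here $t=T-s$ if $T<\infty$.

Choose $j_0\ge0$ with $\theta2^{-j_0}\le\frac14\min K$. For $t>2^{-j_0}$ the first factor in \eqref{modulus} is bounded, and \eqref{dom} applies. For $j\ge j_0$ let
\[
U_j:=\sup\{|\widehat W_s(t)|:0\le s\le b,\ 0\le t\le2^{-j}\}.
\]
Cover $[0,b]$ by $\lceil2^jb\rceil$ intervals of length $2^{-j}$. On each of them the corresponding supremum has the law of $2^{-jH}\sup_{0\le s,t\le1}|\widehat W_s(t)|$. The last supremum has a Gaussian tail by \eqref{What}. Thus
\[
\PP(U_j>x/4)\lesssim2^j\exp(-c_1x^24^{jH}),
\]
where $c_1>0$ depends only on $H$. Let $2^{-j-1}<t\le2^{-j}$. On $\{U_j\le x/4\}$ we have $|m_s(t)|\le x/2$. Hence \eqref{modulus} is at most a constant times
\[
2^{jH}\exp\big(2\eta^2x^24^{jH}/v_1\big)\Big(\exp\big(-x^24^{jH}/(8v_1)\big)+\mathbf 1_{\{U_j>x/4\}}\Big).
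\]
The integrating measure gives this range of $t$ a mass of at most $L_b$. By the Cauchy--Schwarz inequality, its contribution to the expected integral is
\[
\lesssim4^j\exp\big(-(c_2-2\eta^2/v_1)x^24^{jH}\big),\qquad c_2:=\min\{c_1/2,\,1/(8v_1)\}.
\]
For $\eta^2=c_2v_1/4$ these bounds are summable, uniformly in $x\in K$. We may take $\omega_H=\arctan\eta$.
\end{proof}

\subsection{Continuation beyond the right half-plane}
Until the proof of Theorem \ref{thm:sector} we assume $H>\frac12$. For a real function $f$ with $\int_0^\infty|f(r)|r^{-1-\gamma}(1+r)^{-1}dr<\infty$, define
\[
\cS f(t):=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{t^{1/2}}{t+r}\,f(r)\,r^{-1-\gamma}dr,\qquad\Re t>0 .
\]
This function is holomorphic, and $\cS f(t)=t^{-H}\int_0^\infty k(t,r)f(r)dr$ for $t>0$. Fix $\omega\in(0,\pi/4)$.

\begin{lemma}\label{lem:cone}
\begin{itemize}
\item[(1)] If $f\ge0$ and $t\in\Sigma_{2\omega}$, then $\cS f(t)\in\overline\Sigma_\omega$ and $\Re\cS f(t)\ge\cos\omega\cdot\cS f(|t|)$.
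\item[(2)] If $w\in\overline\Sigma_\omega$ and $h\in\C$, then $\Re(w^2)\ge|w|^2\cos2\omega$ and $\Re\big((w+h)^2\big)\ge-2|h|^2/\cos2\omega$.
\item[(3)] The sectors $D_\phi:=e^{iH\phi}\Sigma_\omega$, $|\phi|<2\omega$, have union $\Sigma_{(1+2H)\omega}$. If $x\in D_\phi\cap D_{\phi'}$ and $\arg t$ lies between $\phi$ and $\phi'$, then $xt^{-H}\in\Sigma_\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
For $r>0$, the argument of $t+r$ lies between $0$ and $\arg t$. So $t^{1/2}/(t+r)$ belongs to $\overline\Sigma_\omega$, and its modulus is at least $|t|^{1/2}/(|t|+r)$. This gives (1). The first inequality in (2) is clear. The second follows by minimizing $|w|^2\cos2\omega-2|w||h|-|h|^2$ over $|w|$. For (3), note that $x\in D_\phi$ means $|\arg x-H\phi|<\omega$.
\end{proof}

We begin with a finite horizon, and write $\psi_T(x;\theta)$ to display the drift. The measure $dL_s$ in \eqref{RT} does not allow a change of contour. We first use scaling to replace it by Lebesgue measure.

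\begin{lemma}\label{lem:scaled}
There are a constant $\ell>0$ and a finite measure $\Q$ on the pairs $(Z,\xi)\in C[0,\infty)\times\R$, both depending only on $H$, with the following properties.
\begin{itemize}
\item[(1)] $\Q$-almost everywhere, $\cS Z$ is defined and $Z\ge0$ on $[0,1]$.
\item[(2)] With $\zeta:=\int_1^\infty|Z(r)|r^{-2-\gamma}dr$, we have $\Q[e^{c_0(\zeta^2+\xi^2)}]<\infty$ for some $c_0>0$.
\item[(3)] Put $q(r):=(r-1)_+$, $\vartheta:=\theta(1+\tau)^{H-1}$ and
\begin{align}
\Lambda&:=x(1+\tau)^H\tau^{-H}+\cS Z(\tau)+\vartheta\,\cS q(\tau),\notag\\
g(\tau,x,\theta)&:=\Q\Big[\exp\Big(-\vartheta\xi-\frac{\ell\vartheta^2}{2}-\frac{\Lambda^2}{2v_1}\Big)\Big].\label{g}
\end{align}
Then, for all $x,\theta>0$,
\begin{align}\label{scaled}
\psi_1(x;\theta)=\overline\Phi(x+\theta)+\frac1{\sqrt{2\pi v_1}}\int_0^\infty\frac{g(\tau,x,\theta)}{(1+\tau)\tau^H}\,d\tau .
\end{align}
\end{itemize}
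\end{lemma}

\begin{proof}
We remove the drift with an analogue, for the representation \eqref{mvn}, of the fundamental martingale of Norros \textit{et al.} \cite{NVV}. Let $\kappa_1=\sin(\pi\gamma)/(\pi\gamma\kappa)$, so that $\kappa\kappa_1\int_0^t(t-r)^\gamma r^{-\gamma}dr=t$. The martingale $N_s=\kappa_1\int_0^sr^{-\gamma}dB_r$ has variance $\ell s^{2-2H}$, where $\ell=\kappa_1^2/(2-2H)$. Set
\[
\cE_s:=\exp\big(-\theta N_s-\tfrac12\ell\theta^2s^{2-2H}\big),\qquad L_s^0:=-\min_{0\le r\le s}W_r .
\]
By Girsanov's theorem and \eqref{mvn}, the process $(W_t+\theta t_+)_{t\le1}$ is a fractional Brownian motion under the measure $\cE_1\,d\PP$. We apply Proposition \ref{prop:benes} to this process. Then $L$ is replaced by $L^0$. By \eqref{linear}, for $0\le s\le 1$ the function $m_s(t)$ is replaced by
\[
\widetilde m_s(t)=\widehat W_s(t)+\theta\int_0^\infty k(t,r)\min(r,s)\,dr-\theta t
=\widehat W_s(t)-\theta\int_0^\infty k(t,r)(r-s)_+dr .
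\]
For a continuous adapted nondecreasing process $A$ with $A_0=0$, we have $\E[\cE_1A_1]=\E\int_0^1\cE_s\,dA_s$. Consequently
\begin{align}\label{girsanov}
\psi_1(x;\theta)-\overline\Phi(x+\theta)=\E\int_0^1\cE_s\,\varphi_{v_{1-s}}\big(x-\widetilde m_s(1-s)\big)\,dL_s^0 .
\end{align}

For $s>0$ define $Z_s(r):=s^{-H}(W_{s-sr}-W_s)$ and $\xi_s:=s^{H-1}N_s$. Replacing $B$ by $c^{-1/2}B_{c\,\cdot}$ changes $(W,N)$ into $(c^{-H}W_{c\,\cdot},c^{H-1}N_{c\,\cdot})$. Hence the process $(Z_s,\xi_s)$ and the measure $s^{-H}dL_s^0$ are jointly stationary in the variable $\log s$. Define
\[
\Q[f]:=\E\int_1^ef(Z_s,\xi_s)\,s^{-H}dL_s^0 .
\]
By (F2), for measurable $G\ge0$,
\begin{align}\label{campbell}
\E\int_0^\infty G(s,Z_s,\xi_s)\,s^{-H}dL_s^0=\int_0^\infty\Q[G(s,Z,\xi)]\,\frac{ds}{s}.
\end{align}
On the support of $dL^0$ we have $W_s=\min_{[0,s]}W$, so $Z_s\ge0$ on $[0,1]$. For $1\le s\le e$ we have $|Z_s(r)|\lesssim\Xi_e(r^{H-\varepsilon}+r^{H+\varepsilon})$. This shows that $\cS Z_s$ is defined, which completes (1), and that the value of $\zeta$ at $Z_s$ is $\lesssim\Xi_e$. The variables $\Xi_e$, $\sup_{[1,e]}|N|$ and $L_e^0$ have Gaussian tails, so H\"older's inequality gives (2).

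For (3), let $t=1-s$ and $\tau=t/s$. Then $s=(1+\tau)^{-1}$ and $\vartheta=\theta s^{1-H}$. The substitution $r\mapsto sr$ in the integrals defining $\widetilde m_s(t)$ gives
\[
t^{-H}\big(x-\widetilde m_s(t)\big)=x(1+\tau)^H\tau^{-H}+\cS Z_s(\tau)+\vartheta\,\cS q(\tau).
\]
Moreover, $\cE_s=\exp(-\vartheta\xi_s-\ell\vartheta^2/2)$, $\sqrt{v_t}=\sqrt{v_1}\,s^H\tau^H$ and $ds/s=-d\tau/(1+\tau)$. Now \eqref{scaled} follows from \eqref{girsanov} and \eqref{campbell}.
\end{proof}

\begin{proposition}\label{prop:finite}
The function $(x,\theta)\mapsto\psi_1(x;\theta)$ extends holomorphically to $\Sigma_{(1+2H)\omega}\times\C$.
\end{proposition}

\begin{proof}
Choose $\delta\in(0,1)$ with $2\delta/(v_1\cos2\omega)\le c_0$. We estimate \eqref{g} for $(x,\theta)$ in a bounded subset of $\C^2$. The constants may depend on this subset, but $\delta$ does not. For $\Re\tau>0$ we have $|\vartheta|\le|\theta|$, so
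\begin{align}\label{weight}
|\exp(-\vartheta\xi-\ell\vartheta^2/2)|\lesssim e^{c_0\xi^2}.
\end{align}

\textit{Step 1: real $\tau\ge\delta/2$.} Here $\cS Z(\tau)$ is real, and $0\le\cS q(\tau)\le\tau^{1-H}$ by \eqref{linear}. Thus $\Im\Lambda$ is bounded by a constant. Since $\Re(\Lambda^2)\ge-(\Im\Lambda)^2$, the integrand of \eqref{g} is $\lesssim e^{c_0\xi^2}$ in modulus. By (F3), the part of the integral in \eqref{scaled} over $[\delta/2,\infty)$ is entire in $(x,\theta)$.

\textit{Step 2: $\tau\in\Sigma_{2\omega}$ with $|\tau|<\delta$.} Write $\Lambda=x\tau^{-H}+P+h$, where
\begin{align*}
P&:=\cS(Z\mathbf 1_{[0,1]})(\tau),\\
h&:=x\tau^{-H}\big((1+\tau)^H-1\big)+\cS(Z\mathbf 1_{(1,\infty)})(\tau)+\vartheta\,\cS q(\tau).
\end{align*}
Lemma \ref{lem:scaled}(1) and Lemma \ref{lem:cone}(1) give $P\in\overline\Sigma_\omega$. We have $|(1+\tau)^H-1|\le|\tau|$ and $|\tau+r|\ge r$. Also $\int_1^\infty q(r)r^{-2-\gamma}dr<\infty$, because $\gamma>0$. Hence
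\[
|h|\le\delta^{1/2}\zeta+C .
\]
Apply Lemma \ref{lem:cone}(2) with $w=P$ and the remainder $x\tau^{-H}+h$. By the choice of $\delta$ and \eqref{weight}, the integrand of \eqref{g} is $\lesssim e^{c_0(\zeta^2+\xi^2)}$ in modulus, as long as $\tau$ stays away from $0$. So $g$ is holomorphic on $\{\tau\in\Sigma_{2\omega}:|\tau|<\delta\}\times\C^2$.

If $x\tau^{-H}\in\Sigma_\omega$, we can instead take $w=x\tau^{-H}+P$ and the remainder $h$. The same bound then holds uniformly down to $\tau=0$. Thus
\begin{align}\label{gbound}
|g(\tau,x,\theta)|\lesssim1\qquad\text{if }\ \tau\in\Sigma_{2\omega},\quad|\tau|<\delta,\quad x\tau^{-H}\in\Sigma_\omega .
\end{align}

\textit{Step 3: change of contour.} For $|\phi|<2\omega$, let $\Gamma_\phi$ consist of the segment from $0$ to $\frac\delta2e^{i\phi}$, the short circular arc from there to $\frac\delta2$, and the half-line $[\frac\delta2,\infty)$. Put
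\[
I_\phi(x,\theta):=\int_{\Gamma_\phi}\frac{g(\tau,x,\theta)}{(1+\tau)\tau^H}\,d\tau .
\]
Since $H<1$, Steps 1 and 2 show that $I_\phi$ is holomorphic on $D_\phi\times\C$. Let $x\in D_\phi\cap D_{\phi'}$. By Lemma \ref{lem:cone}(3), the bound \eqref{gbound} holds in the whole region between $\Gamma_\phi$ and $\Gamma_{\phi'}$. An arc of small radius $\rho$ in this region contributes $O(\rho^{1-H})$. Cauchy's theorem therefore gives $I_\phi(x,\theta)=I_{\phi'}(x,\theta)$.

The functions $I_\phi$ thus define one holomorphic function on $\Sigma_{(1+2H)\omega}\times\C$. Since $I_0$ is the integral in \eqref{scaled} and $\overline\Phi$ is entire, the proof is complete.
\end{proof}

For the infinite horizon the whole past is constrained. Put $Z_s^\infty(r):=Y_{s-r}-Y_s$. By \eqref{linear} and the definition of $L^\infty$,
\begin{align}\label{positive}
-m_s(t)=t^H\,\cS Z_s^\infty(t),\qquad\text{and }Z_s^\infty\ge0\text{ on }[0,\infty)\text{ for $dL^\infty$-almost every }s.
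\end{align}

\begin{proposition}\label{prop:infinite}
The function $\psi_\infty$ extends holomorphically to $\Sigma_{(1+2H)\omega}$.
\end{proposition}

\begin{proof}
Let $\Lambda_s(t):=xt^{-H}+\cS Z_s^\infty(t)$. For $|\phi|<2\omega$ and $x\in D_\phi$ put
\[
I_\phi^\infty(x):=\frac1{\sqrt{2\pi v_1}}\,\E\int_0^1\int_0^{e^{i\phi}\infty}t^{-H}\exp\Big(-\frac{\Lambda_s(t)^2}{2v_1}\Big)dt\,dL_s^\infty .
\]
Proposition \ref{prop:benes} gives $I^\infty_0=\psi_\infty$ on $(0,\infty)$. Suppose that $t\in\Sigma_{2\omega}$, $xt^{-H}\in\Sigma_\omega$ and $Z_s^\infty\ge0$. By Lemma \ref{lem:cone}(1), $\Lambda_s(t)\in\overline\Sigma_\omega$ and
\[
|\Lambda_s(t)|\ge\Re\Lambda_s(t)\ge\cos\omega\cdot|t|^{-H}\big(|x|-m_s(|t|)\big)\geq0 .
\]
By Lemma \ref{lem:cone}(2) and Lemma \ref{lem:bound}, the modulus of the integrand is
\[
\lesssim\frac{(1+\Xi_1)^p}{|t|^H(|t|^2+|t|^{-2})},
\]
uniformly for $|x|$ in compact subsets of $(0,\infty)$. Hence $I^\infty_\phi$ is holomorphic on $D_\phi$. By Lemma \ref{lem:cone}(3), the same bound allows us to apply Cauchy's theorem to the inner integral. So $I^\infty_\phi=I^\infty_{\phi'}$ on $D_\phi\cap D_{\phi'}$, and these functions define the extension.
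\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sector}]
For $T<\infty$, self-similarity gives
\[
\Psi_\sigma(u,T)=\psi_1\big(u\sigma^{-1}T^{-H};\,\theta T^{1-H}\big).
\]
If $H>\frac12$, we let $\omega\uparrow\pi/4$ in Propositions \ref{prop:finite} and \ref{prop:infinite}. The extensions for different $\omega$ agree by the identity theorem. This proves the holomorphy in $\sigma$ and the joint analyticity. If $H=\frac12$, both follow from the classical formulas
\begin{align}\label{bm}
\psi_1(x;\theta)=\overline\Phi(x+\theta)+e^{-2\theta x}\,\overline\Phi(x-\theta),\qquad\psi_\infty(x)=e^{-2\theta x}.
\end{align}

Let $\sigma_0>0$. The sector contains the disc $|\sigma-\sigma_0|<\sigma_0$, so the Taylor series at $\sigma_0$ converges to $\Psi_\sigma(u,T)$ on that disc. Suppose that its radius of convergence exceeds $\sigma_0$. Its sum is then holomorphic at $0$, and by \eqref{tails} it is $O(\sigma^n)$ as $\sigma\downarrow0$ for every $n$. So it vanishes identically, which contradicts $\Psi_{\sigma_0}(u,T)>0$. The radius is therefore $\sigma_0$, which is \eqref{radius}.
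\end{proof}

\subsection{Complete monotonicity}
A Gaussian density is not completely monotone. The next lemma shows that it becomes so after integration in the variance, if it is shifted by a Bernstein function of the variance.

\begin{lemma}\label{lem:cm}
Let $A$ be a Bernstein function and $0<\beta<1$. If
\[
J(x):=\int_0^\infty\varphi_v\big(x+A(v)\big)\,v^{\beta-1}dv
\]
is finite for every $x>0$, then $J$ is completely monotone.
\end{lemma}

\begin{proof}
We have $v^{\beta-1}=\Gamma(1-\beta)^{-1}\int_0^\infty e^{-av}a^{-\beta}da$. By (F4), it suffices to treat
\[
J_a(x):=\int_0^\infty\varphi_v\big(x+A(v)\big)e^{-av}dv,\qquad a>0 .
\]
The functions $\lambda(1-e^{-A/\lambda})$ converge to $A$ as $\lambda\to\infty$. The corresponding integrals converge to $J_a$, since $\varphi_v\le(2\pi v)^{-1/2}$ on $\R$. By (F4) again, we may therefore assume that $A=\lambda-G$, where $G$ is completely monotone and $0\le G\le\lambda$.

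On $\Sigma_{\pi/4}$ we have $|\varphi_v|\le(2\pi v)^{-1/2}$. This has two consequences. First, $J_a$ is holomorphic on $\Sigma_{\pi/4}$, because $A\ge0$. Second, for $y>0$, Cauchy's estimate on the circle with centre $y$ and radius $y/2$ gives
\begin{align}\label{cauchy}
|\varphi_v^{(n)}(y)|\le n!\,(2/y)^n(2\pi v)^{-1/2}.
\end{align}
Let $x>\lambda$ and $y=x+\lambda$. Then $2G(v)/y\le2\lambda/y<1$. By \eqref{cauchy}, the Taylor expansion of $\varphi_v(y-G(v))$ at $y$ can be integrated term by term:
\[
J_a(x)=\sum_{n=0}^\infty\frac1{n!}\int_0^\infty G(v)^ne^{-av}\,(-1)^n\varphi_v^{(n)}(y)\,dv .
\]
Since $G^n$ is completely monotone, there are positive measures $\pi_n$ on $[a,\infty)$ with $G(v)^ne^{-av}=\int e^{-pv}\pi_n(dp)$. Differentiating the Brownian resolvent identity $\int_0^\infty e^{-pv}\varphi_v(y)dv=(2p)^{-1/2}e^{-y\sqrt{2p}}$ gives
\[
\int_0^\infty e^{-pv}(-1)^n\varphi_v^{(n)}(y)\,dv=(2p)^{(n-1)/2}e^{-y\sqrt{2p}},\qquad p,y>0 .
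\]
The bound \eqref{cauchy} justifies this differentiation, and also the use of Fubini's theorem in $(p,v)$. We obtain
\[
J_a(x)=\sum_{n=0}^\infty\frac1{n!}\int(2p)^{(n-1)/2}e^{-\lambda\sqrt{2p}}\,e^{-x\sqrt{2p}}\,\pi_n(dp),\qquad x>\lambda .
\]
So on $(\lambda,\infty)$ the function $J_a$ is the Laplace transform of a positive measure. By analyticity, the two functions agree at all positive $x$ to the right of the abscissa of convergence. Since $J_a$ is holomorphic near every point of $(0,\infty)$, (F6) shows that this abscissa is not positive. Hence the representation holds for all $x>0$, and $J_a$ is completely monotone.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cm}]
By (F4), a nonzero completely monotone function is bounded below by $c\,e^{-Cx}$ for some $c,C>0$. In view of \eqref{tails}, $\psi_T$ is not completely monotone if $T<\infty$ or $H<\frac12$. For $T=\infty$ and $H=\frac12$ it is completely monotone by \eqref{bm}.

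Let $T=\infty$ and $H>\frac12$, and put $\beta=1/(2H)\in(\frac12,1)$. In the inner integral of \eqref{Rinf} we substitute $t=t(v)=(v/v_1)^\beta$, so that $v_t=v$. This gives
\begin{align}\label{inner}
\int_0^\infty\varphi_{v_t}\big(x-m_s(t)\big)\,dt=\beta v_1^{-\beta}\int_0^\infty\varphi_v\big(x+A_s(v)\big)v^{\beta-1}dv,
\end{align}
where, by \eqref{linear},
\[
A_s(v):=-m_s(t(v))=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{Z_s^\infty(r)\,r^{-1-\gamma}}{t(v)^{-\gamma}+r\,t(v)^{-1-\gamma}}\,dr .
\]
The denominator is a positive combination of $v^{-\beta\gamma}$ and $v^{-\beta(1+\gamma)}$, and
\[
\beta\gamma=\frac{1-\beta}2\in(0,1),\qquad\beta(1+\gamma)=\frac{1+\beta}2\in(0,1).
\]
By (F5), its reciprocal is a Bernstein function of $v$ for each $r>0$. By \eqref{positive} and (F4), $A_s$ is then a Bernstein function for $dL^\infty$-almost every $s$.

For $s\in[0,1]$, the integral \eqref{inner} is finite for all $x>0$ by Lemma \ref{lem:bound}. Lemma \ref{lem:cm} shows that it is completely monotone in $x$ for $dL^\infty$-almost every such $s$. By Proposition \ref{prop:benes}, $\psi_\infty$ is a mixture of these functions. It is finite, so it is completely monotone.

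Thus $\psi_\infty$ is the Laplace transform of a positive measure on $[0,\infty)$. The law of the iterated logarithm at zero gives $M_\infty>0$ a.s., so $\psi_\infty(0+)=1$. By \eqref{tails}, $\psi_\infty(x)\to0$ as $x\to\infty$. The measure is therefore the law of a random variable $V$ with values in $(0,\infty)$. Hence $M_\infty$ has the completely monotone density $\E[Ve^{-xV}]$. Finally, every mixture of exponential laws is infinitely divisible by the Goldie--Steutel theorem \cite{Steutel}.
\end{proof}

\end{document}
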